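\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Implicit Leader Election with Log-Star Energy\\
in Cliques and Bounded-Degree Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized implicit leader election when a node pays for every round in which it
is awake, as well as for its messages. The network is synchronous and anonymous, and its
size $n$ is known. We give an algorithm for every regular or bounded-degree expander with a
known constant spectral gap, including the complete graph. Each node is awake in
$O(\log^* n)$ rounds, and in each of them it sends and receives at most one $O(\log n)$-bit
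message. Messages that collide or reach a sleeping node are lost at no cost to the receiver.
The algorithm succeeds with high probability, takes $(\log n)^{1+o(1)}$ rounds, and sends
$O(n\log^* n)$ messages in total. The best earlier bound we know for bounded-degree
expanders is $O(\log n)$ awake rounds.

We also prove that $\log^* n-O(1)$ awake rounds are necessary on a family of $6$-regular
expanders, even with unlimited time and message size. For complete graphs we determine the
whole trade-off: if a node can handle $\ell$ messages per round, then the optimal number of
awake rounds is $\Theta(1+\log^* n-\log^*\ell)$.
\end{abstract}

\section{Introduction}

In a network of battery-powered devices, the cost of electing a leader is the energy spent by
the most heavily used node. Emek, Kutten, Rafael and Taubenfeld~\cite{EKRT} measure this cost
by the \emph{per-node message complexity}. They consider \emph{implicit} leader election, in
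which the other nodes need not learn who won. For complete graphs they show that $O(\ell)$
messages per node and $O(\log_\ell n)$ rounds suffice, where $\ell\ge2$ is a parameter. They
ask for trade-offs on wider classes, such as regular graphs, and for matching lower bounds.

Messages are only part of the energy cost, because a node that listens to a silent channel
also drains its battery. The \emph{sleeping model}~\cite{CGP} captures this by charging a node
for every round in which it is awake. In the algorithm of~\cite{EKRT}, a node cannot predict
when a message will arrive, so it listens for $\Theta(\log_\ell n)$ rounds. For every $\ell$,
the awake rounds and messages of the busiest node add up to $\Omega(\log n/\log\log n)$.
Algorithms designed for the sleeping model use $O(\log n)$ awake rounds on every
graph~\cite{BM,AMP}, and this many are needed to carry a message along a path~\cite{CDHHLP}.
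It is natural to suspect that a nearly logarithmic cost is inherent: if every node talks to
$O(1)$ others, then information must travel $\Omega(\log n)$ hops.

We show that in well-connected networks the true cost is $\log^* n$. Say that the network has
\emph{capacity} $\ell$ if an awake node can send $\ell$ messages and receive $\ell$ messages
per round. Our results, summarized in Table~\ref{tab:results}, are for algorithms that know
$n$ and succeed with high probability.
\begin{itemize}
\item On every regular or bounded-degree expander with a known constant spectral gap,
$O(\log^* n)$ awake rounds suffice at capacity~$1$ (Theorems~\ref{thm:correct}
and~\ref{thm:complexity}). So every node also handles only $O(\log^* n)$ messages.
\item On the complete graph with capacity $\ell$, the optimal number of awake rounds is
$\Theta(1+\log^* n-\log^*\ell)$ (Theorem~\ref{thm:tradeoff}). For example, $O(1)$ awake rounds
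suffice with $O(\log\log\log n)$ messages per node, but not with $O(1)$ messages per node.
\item On a family of $6$-regular Ramanujan graphs, $\log^* n-O(1)$ awake rounds are necessary,
whatever the capacity, the message size and the running time (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[htbp]
\centering\small
\caption{The per-node cost of implicit leader election. Here $a=1+\log^* n-\log^*\ell$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Network} & \textbf{Awake Rounds} & \textbf{Per-Node Messages} & \textbf{Source}\\ \hline
Complete & $O(\log_\ell n)$ & $O(\ell)$ & \cite{EKRT}\\ \hline
Bounded degree & $O(\log n)$ & $O(\log n)$ & \cite{BM,AMP}\\ \hline
Regular or bounded-degree expander & $O(\log^* n)$ & $O(\log^* n)$ & Thm.~\ref{thm:complexity}\\ \hline
Complete, capacity $\ell$ & $\Theta(a)$ & $O(\ell a)$ & Thm.~\ref{thm:tradeoff}\\ \hline
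Some $6$-regular expanders & $\ge\log^* n-O(1)$ & any & Thm.~\ref{thm:lower}\\ \hline
\end{tabular}
\end{table}

The savings have a price. Our algorithm sends $O(n\log^* n)$ messages in total, whereas the
total in~\cite{EKRT} is sublinear. On graphs of unbounded degree, our per-node bounds also use
the convention that a node is not charged for messages it loses in a collision. On
bounded-degree graphs this convention affects only constant factors.

Both the upper and the lower bound concern paths along which wake-up times increase. If groups
of nodes choose their wake-up times at random, then a given long path is very unlikely to be
increasing. An expander, however, has so many paths that some of them are. We use these paths
to raise the size of the groups exponentially, at a constant cost in awake rounds. For the
lower bound, we show that with few awake rounds the probability that information crosses a
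given path falls faster than the number of paths grows.

Section~\ref{sec:model} defines the model. Section~\ref{sec:algorithm} gives the algorithm for
expanders, and Section~\ref{sec:tradeoff} derives the trade-off for complete graphs.
Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:related}
and~\ref{sec:discussion} discuss earlier work and open questions.

\section{Model and Preliminaries}\label{sec:model}

\textbf{Communication Model.}
The network is a connected simple graph $G=(V,E)$ with $n$ anonymous nodes. Each node knows
$n$, has private random bits, and reaches its neighbors through arbitrarily numbered ports.
All nodes start together and share a round counter. In each round a node is either awake or
asleep, according to its own state. An awake node first sends messages and then receives the
messages sent to it in that round. A message sent to a sleeping node is lost, and nobody is
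notified. Our algorithms use messages of $O(\log n)$ bits, as in the \textsf{CONGEST} model.

At \emph{capacity} $\ell$, a node sends at most $\ell$ messages per round, and it receives
nothing in a round in which more than $\ell$ messages arrive. Unlimited capacity is the usual
sleeping model, which can simulate every finite capacity.

\medskip\noindent\textbf{Expanders.}
Let $d$ be an upper bound on the degrees. Let $W$ be the transition matrix of the walk that
moves to each neighbor with probability $1/(2d)$ and otherwise stays. This matrix is symmetric
and positive semidefinite. We call $G$ a \emph{$\gamma$-expander} if the second largest
eigenvalue of $W$ is at most $1-\gamma$. Throughout, $\gamma>0$ is a constant and the nodes
know $d$ and $\gamma$. The definition covers complete graphs, regular expanders of any degree,
and bounded-degree expanders.

\medskip\noindent\textbf{Complexity Measures.}
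\begin{itemize}
\item \emph{Awake complexity:} the largest number of rounds in which one node is awake.
\item \emph{Per-node message complexity:} the largest number of messages that one node sends
or receives. A lost message is charged to its sender only.
\item \emph{Time complexity:} the number of rounds until all nodes have stopped.
\end{itemize}

\noindent\textbf{Implicit Leader Election.}
An execution is successful if all nodes stop and exactly one of them stops as the leader.

\medskip\noindent\textbf{Probabilistic Conventions.}
In the upper bounds, \emph{w.h.p.}\ means with probability at least $1-n^{-c}$ for an
arbitrarily large constant $c$. The lower bounds assume only success probability $1-1/n$. We
take $n$ to be sufficiently large, and we do not optimize constants. We use the Chernoff,
Efron--Stein and Paley--Zygmund inequalities, and the following case of the bounded
differences inequality (see, e.g.,~\cite{BLM}).
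\begin{quote}
(BD) If a function of $O(n)$ independent variables changes by at most $n^{o(1)}$ when one
variable changes, then w.h.p.\ it is within $n^{2/3}$ of its mean.
\end{quote}

\section{Slotted Leader Election in Expanders}\label{sec:algorithm}

\subsection{An Informal Description of the Strategy}

\begin{enumerate}
\item \emph{A tree-like overlay.}
Random walks of constant length define a bounded-degree overlay graph. The walks are far too
short to mix. Still, almost every overlay edge lies on no short cycle.

\item \emph{One slot per cluster.}
The nodes are grouped into clusters. Each cluster picks one of $T$ time slots at random, and
relays messages only in that slot. If every cluster has $T^2$ neighboring clusters, then about
$T$ of them are ready in the next slot. A message therefore spreads to exponentially many
clusters.

\item \emph{Tower growth.}
Consequently, a $2^{-T}$ fraction of the clusters can absorb almost all the others. The new
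clusters have exponentially more neighbors, which allows an exponentially larger $T$. After
$O(\log^* n)$ repetitions, the average cluster has polylogarithmic size.

\item \emph{Intersection.}
At this point, slotted relaying connects every two clusters of a large \emph{core}. A cluster
cannot tell whether it belongs to the core, but it can verify that it has heard from the core.
Only clusters that pass this test compete.
\end{enumerate}

\subsection{How the overlay is constructed}\label{sec:overlay}

Let $k=10^{16}$ and $m=kn$. Choose a constant $r$ with $\rho:=(1-\gamma)^r\le 1/(4k)$. Let
$P=W^r$ and $B=10^4rk$.

Every node creates $k$ tokens, and every token takes $r$ independent steps of the walk $W$. A
step lasts $B$ rounds, during which all nodes are awake. In each step, each token chooses one
of the $B$ rounds uniformly at random. If several tokens at a node choose the same round, the
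node discards them. Each remaining token stays, or is sent in its round, as the walk dictates.
Tokens sent to the same node in the same round are lost.

A token that survives all $r$ steps defines an undirected edge between its first and last
nodes. These edges form the \emph{overlay} $H$, a multigraph with at most $m$ edges. A node
holds at most $2B$ tokens after any step, so the degrees of $H$ are at most $\Delta:=k+2B$.

To send one message in each direction over every overlay edge, we replay the hops of the
surviving tokens in their original order, and then backwards in the reverse order. Among the
successful hops of one round, no two share a sender and no two share a receiver. Hence both
replays work at capacity~$1$. We call these $2rB$ rounds an \emph{overlay round}. One initial
backward replay tells all nodes which tokens survived.

\subsection{The Algorithm}

A \emph{cluster} is a set of nodes with a rooted spanning tree in $H$. Each node knows its
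depth, its parent edge and its child edges. Clusters are disjoint, and each is \emph{live} or
\emph{retired}. The nodes of a retired cluster only keep forwarding the messages of overlay
edges that pass through them. If all depths are at most $R$, then a convergecast or a
broadcast takes $R$ overlay rounds. It uses each tree edge once, at a time fixed by the depth.

We use the following parameters, where $c_0$ is a large constant:
\begin{gather*}
T^*=\lceil4\log\log n\rceil,\qquad T_1=10^4,\qquad
T_{j+1}=\min\{\lfloor2^{T_j/4}\rfloor,T^*\},\qquad J=\min\{j:T_j=T^*\},\\
R=3(2T^*+3)^J,\qquad s=\lceil\log^3n\rceil,\qquad \kappa=8\Delta^3,\qquad
\tau=\lceil c_0\kappa^3\ln n\rceil,\qquad M=12\kappa\tau .
\end{gather*}
Until the cap $T^*$ is reached, $T_{j+1}/8\ge2^{T_j/8}$. Therefore
\begin{equation}\label{eq:J}
J\le\log^* n-\log^*T_1+O(1)\qquad\text{and}\qquad R=(\log n)^{o(1)}.
\end{equation}
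Time is divided into \emph{windows} of $2R+1$ overlay rounds. In one window, a cluster can
perform a convergecast, then a broadcast, and then send over all of its overlay edges.

\medskip\noindent\textbf{Offers.}
A cluster \emph{makes offers} by having each of its nodes send its new depth over all of its
overlay edges. A cluster \emph{accepts} an offer that arrived over an edge $yx$ by re-rooting
its tree at $x$ and making $y$ the parent of $x$. This needs one convergecast and one
broadcast. In the convergecast, each node passes up one offer, if it has any, together with
the depth that this offer would give it. In the broadcast, the nodes on the path of the offer
chosen by the root reverse their parent edges, and all other nodes learn their new depths.
Schedules follow the old depths until the iteration ends.

\medskip\noindent\textbf{Sweeps.}
Suppose that each live cluster $C$ has a value and a slot $\sigma(C)\in\{1,\dots,M\}$. A
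\emph{forward sweep} combines values by bitwise OR or by maximum. In window $0$, every live
cluster sends its value over all of its overlay edges. In window $t\in\{1,\dots,M\}$, every
cluster with slot $t$ combines its value with all those it has received and sends the result.
In window $M+1$, every live cluster combines once more and keeps the result as its new value.
A \emph{reverse sweep} uses the slots $M+1-\sigma(C)$ instead.

\begin{algorithm}[ht]
\caption{Slotted Leader Election}\label{alg:main}
\small
\begin{algorithmic}[1]
\Statex \textbf{Phase 1: Overlay}
\State Build $H$; every node forms a live cluster by itself
\Statex \textbf{Phase 2: Merging}
\For{$T=T_1,\dots,T_J$}
  \State Each live cluster draws a slot: $0$ with probability $2^{-T}$, and otherwise uniform
         in $\{1,\dots,T\}$
  \State Window $0$: each cluster with slot $0$ (a \emph{center}) keeps its tree and makes offers
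  \State Window $t=1,\dots,T$: each cluster with slot $t$ that holds an offer accepts one, then
         makes offers
  \State Window $T+1$: each remaining live non-center accepts an offer, or retires if it holds none
  \State Each center and the clusters now attached to its tree form one new live cluster
\EndFor
\Statex \textbf{Phase 3: Cutting}
\State In one convergecast, each node whose remaining subtree has at least $s$ nodes becomes a root
\State The resulting pieces are the live clusters; they keep the old depths for scheduling
\Statex \textbf{Phase 4: Election}
\State Each live cluster $C$ draws $\sigma(C)$ uniformly from $\{1,\dots,M\}$
\State Each node draws $b=\lceil c_0\log n\rceil$ bits, each equal to $1$ with probability $1/n$
\State Run a forward OR-sweep, in which a cluster starts with the OR of its nodes' vectors
\State A cluster whose result has at least $b/3$ ones is a \emph{candidate}
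\State Each candidate takes a random rank in $\{1,\dots,n^{c_0}\}$ as its value; other clusters take $0$
\State Run a reverse max-sweep, and then two forward max-sweeps
\State The root of a candidate whose final value is its own rank is \textbf{LEADER}; no other node is
\end{algorithmic}
\end{algorithm}

\noindent\textbf{When nodes wake up.}
Each iteration of Phase~2, and each of Phases~3 and~4, begins with an overlay round in which
all nodes are awake. In it, the endpoints of every overlay edge exchange their depths, parent
edges and status. If slots are needed, the roots then draw and broadcast them, and the
endpoints exchange the slots in a second such round. The nodes along the token's path read
these messages. After that, the edge can be used only in $O(1)$ overlay rounds of this
iteration or phase. These rounds are determined by the depths and slots of its endpoints, and
the nodes on its path are awake during them.

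\subsection{Correctness and Analysis of Algorithm~\ref{alg:main}}

Here $\Delta$ is a constant. The proofs of Lemmas~\ref{lem:girth}--\ref{lem:intersection} use
only $\Delta=O(\log\log n)$, which we need in Section~\ref{sec:tradeoff}.

Let $g=\lceil\sqrt{\log n}\rceil$, so that $\Delta^{O(g)}=n^{o(1)}$. An overlay edge is
\emph{good} if it lies on no cycle of $H$ of length at most $g$. Loops and pairs of parallel
edges count as cycles. A set $S\subseteq V$ is \emph{balanced} if $n/100\le|S|\le99n/100$.

\begin{lemma}[The Overlay]\label{lem:overlay}
W.h.p., at least $m/1000$ good edges leave every balanced set.
\end{lemma}

\begin{proof}
Imagine that lost tokens also complete their walks, so that all $m$ walks are independent. Let
$n/100\le|S|\le n/2$. The expected number of walks that start in $S$ and end outside it is
\[
k\langle\mathbf 1_S,(I-P)\mathbf 1_S\rangle\ge k(1-\rho)|S|(1-|S|/n)\ge m/300 .
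\]
By a Chernoff bound, this number is below $m/600$ with probability at most
$e^{-m/2400}\le e^{-n}$. There are at most $2^n$ sets. So w.h.p.\ at least $m/600$ walks cross
every balanced cut.

Call a token \emph{bad} if it does not yield a good edge. Since $W$ is doubly stochastic, the
expected number of walks at a given node at a given step is $k$. A token is lost only if, in
some step, another walk chooses the same round and starts or ends the step at the same node.
This has probability at most $2rk/B$.

Next, the expected number of walks with endpoints $y$ and $z$ is at most $2kP(y,z)$. Hence a
token from $x$ lies on a cycle of length $j$ with probability at most
\[
(2k)^{j-1}P^j(x,x)\le(2k)^{j-1}(\rho^j+1/n).
\]
The sum over $j\le g$ is at most $2\rho+o(1)$. Altogether, a token is bad with probability at
most $1/3000$.

Inserting or deleting one token before a step changes the set of survivors of that step by at
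most two tokens. So changing the random choices of one token changes $O(1)$ edges of $H$, and
changes the number of bad tokens by $\Delta^{O(g)}$. By (BD), w.h.p.\ at most $m/1500$ tokens
are bad. Finally, $m/600-m/1500=m/1000$.
\end{proof}

A good edge is \emph{usable} if it joins two different live clusters. The \emph{cluster graph}
$\Gamma$ has the live clusters as its vertices and the usable edges as its edges. It appears
only in the analysis; the nodes do not know which edges are good.

\begin{lemma}[Depth and Girth]\label{lem:girth}
At all times, the depths are at most $R$, and $\Gamma$ has no cycle of length at most
$2T^*+3$. In particular, $\Gamma$ is a simple graph.
\end{lemma}

\begin{proof}
Suppose that an iteration starts with depths at most $R_0$. A path from a new root passes
through the center and then through at most $T+1$ old clusters. So the new depths are at most
$R_1=R_0+(T+1)(2R_0+1)$, and $2R_1+1=(2T+3)(2R_0+1)$. The initial depths are at most $1$, and
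the first claim follows.

A cycle of length $j$ in $\Gamma$ extends, through the cluster trees, to a cycle of $H$ of
length at most $j(2R+1)$ that contains a good edge. By~\eqref{eq:J}, we have
$(2T^*+3)(2R+1)\le g$. Hence $j>2T^*+3$.
\end{proof}

\begin{lemma}[Tower Growth]\label{lem:growth}
Suppose that an iteration with parameter $T$, where $10^4\le T\le T^*$, starts with
$N\le m/T^4$ live clusters. W.h.p., it ends with at most $m2^{-T}$ live clusters, and at most
$(2T^{-2}+3e^{-T/4})m$ edges cease to be usable during it.
\end{lemma}

\begin{proof}
The new live clusters correspond to the centers. The expected number of centers is
$N2^{-T}\le m2^{-T}/2$, and $m2^{-T}=n^{1-o(1)}$. A Chernoff bound gives the first claim.

Repeatedly delete from $\Gamma$ a vertex of degree at most $T^2$, and let $\Gamma'$ be what
remains. This deletes at most $T^2N$ edges. We show that a cluster $C$ of $\Gamma'$ retires
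with probability at most $e^{-T/4}$.

By Lemma~\ref{lem:girth}, $\Gamma'$ contains a complete $T^2$-ary tree of height $T+1$ with
root $C$. Call a leaf \emph{lit} if it is a center. Call a vertex of height
$t\in\{1,\dots,T\}$ lit if it has slot $t$ and a lit child. By induction, a lit vertex of
height $t$ makes offers in window $t$. Let $u_t$ be the probability that a vertex of height
$t+1$ has a lit child. Disjoint subtrees are independent, and each nonzero slot has
probability at least $1/(2T)$. Thus $u_0\ge2^{-T}$, and for $1\le t\le T$,
\[
u_t\ge1-\Bigl(1-\frac{u_{t-1}}{2T}\Bigr)^{T^2}\ge1-e^{-Tu_{t-1}/2}\ge\min\{2u_{t-1},1/2\}.
\]
It follows that $u_{T-1}\ge1/2$, and then $u_T\ge1-e^{-T/4}$. If $C$ has a lit child, it holds
an offer before window $T+1$ and does not retire.

So the expected number of edges of $\Gamma'$ with a retiring endpoint is at most $2me^{-T/4}$.
Offers advance by one cluster per window. The slot of a cluster can therefore affect
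retirement only within distance $(T+2)(2R+1)\le g$ of its root in $H$. By (BD), w.h.p.\ there
are at most $3me^{-T/4}$ such edges.

It remains to count the usable edges whose endpoints end up in the same new cluster. Such an
edge belongs to the new tree, since otherwise it would close a cycle of length at most
$2R+1\le g$. At most $N$ edges are added to trees. The lemma follows from
$(T^2+1)N\le2m/T^2$.
\end{proof}

Initially there are $n=m/T_1^4$ clusters, and $2^{-T_j}\le T_{j+1}^{-4}$. So
Lemma~\ref{lem:growth} applies to every iteration in turn. The $T_j$ are distinct integers, so
the total number of edges that cease to be usable is at most
\[
m\sum_{T\ge10^4}\bigl(2T^{-2}+3e^{-T/4}\bigr)\le m/4000 .
\]
Phase~2 ends with at most $m/\log^4n\le n/s$ live clusters. Phase~3 adds at most $n/s$ roots
and keeps usable edges usable. Together with Lemma~\ref{lem:overlay}, this shows that w.h.p.\
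the following holds after Phase~3.
\begin{quote}
$(\ast)$ There are at most $2n/s$ live clusters, each has at most $\Delta s$ nodes, and at
least $n$ usable edges leave every balanced set.
\end{quote}
Let $D=\Delta^2s$. Under $(\ast)$, the degrees of $\Gamma$ are at most $D$. We write $e(X,Y)$
for the number of edges of $\Gamma$ between two sets of clusters.

\begin{lemma}[The Core]\label{lem:core}
If $(\ast)$ holds, then $\Gamma$ has an induced subgraph $K$ whose clusters contain more than
$0.99n$ nodes, such that every set $X\subseteq K$ of clusters satisfies
\begin{equation}\label{eq:core}
e(X,K\setminus X)\ge\frac D\kappa\min\{|X|,|K\setminus X|\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w(X)$ be the number of nodes in the clusters of $X$. Start with $K=\Gamma$. As long as
possible, remove either a cluster of degree less than $s/4$ in $K$, or a nonempty set $X$ with
$w(X)\le w(K)/2$ and $e(X,K\setminus X)<w(X)/2$.

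Let $U$ be the set of nodes outside the clusters of $K$. Initially $U$ consists of the retired
nodes. No usable edge touches them, so $|U|<n/100$ by $(\ast)$. Suppose that $|U|$ later
reaches $n/100$. At the first such moment $|U|\le0.51n$, so $U$ is balanced. But the number of
usable edges leaving $U$ is at most $(s/4)(2n/s)+|U|/2<n$, which contradicts $(\ast)$. Hence
$w(K)>0.99n$ at the end.

Each remaining cluster has degree at least $s/4$, and so it has at least $s/(4\Delta)$ nodes.
Therefore
\[
e(X,K\setminus X)\ge\tfrac12\min\{w(X),w(K\setminus X)\}
\ge\frac{s}{8\Delta}\min\{|X|,|K\setminus X|\},
\]
and $s/(8\Delta)=D/\kappa$.
\end{proof}

Fix such a \emph{core} $K$ before the random choices of Phase~4 are made. Say that $C$
\emph{reaches} $C'$ if $C=C'$, or if there is a sequence $C,C_1,\dots,C_j,C'$ of live clusters,
with $j\ge0$, in which consecutive clusters share an overlay edge and
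$\sigma(C_1)<\dots<\sigma(C_j)$. After a forward sweep, a cluster holds the combination of the
values of exactly those clusters that reach it. After a reverse sweep, it holds the
combination of the values of those that it reaches.

\begin{lemma}[Intersection]\label{lem:intersection}
W.h.p., every cluster of $K$ reaches every cluster of $K$.
\end{lemma}

\begin{proof}
For large $n$, we have $D\ge M$ and $D/\kappa^2\ge\log^2n$. Fix $C\in K$. Let $S_0$ consist of
$C$ and its neighbors in $K$. For $1\le t\le\tau$, obtain $S_t$ from $S_{t-1}$ by adding the
neighbors in $K$ of all members of $S_{t-1}$ with slot $t$. Then $C$ reaches every member of
$S_t$ using only slots that are at most $t$. By~\eqref{eq:core}, $|S_0|\ge D/\kappa$. We first
show that w.h.p.\ $|S_\tau|\ge\frac34|K|$.

List the clusters in the order in which they enter these sets, breaking ties in a fixed way,
and append the rest of $K$. The identity of each cluster on the list is determined by the
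slots of the clusters before it. So the slots along the list are independent and uniform. Each
is at most $\tau$ with probability $1/(12\kappa)$. By a Chernoff bound, w.h.p.\ the following
event $\mathcal E$ holds: in every prefix of length at least $D/\kappa$, at most a
$1/(6\kappa)$ fraction of the slots are at most $\tau$.

Consider step $t$, and condition on the values $\min\{\sigma(X),t\}$ for all $X\in K$. These
determine $S=S_{t-1}$. Call a member of $S$ \emph{fresh} if its slot is at least $t$. Each
fresh member has slot $t$ with probability at least $1/M$, independently of the others. Call
the step \emph{regular} if $|S|<\frac34|K|$ and at most $|S|/(6\kappa)$ members of $S$ are not
fresh. In a regular step, by~\eqref{eq:core}, the number of edges from fresh members to
$K\setminus S$ is at least
\[
\frac D\kappa\cdot\frac{|S|}3-D\cdot\frac{|S|}{6\kappa}=\frac{D|S|}{6\kappa}.
\]
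Since $K$ is simple, an outside cluster with $x\le D$ of these edges has $x$ distinct fresh
neighbors. It enters $S_t$ with probability at least $1-e^{-x/M}\ge x/(2D)$. Thus
$Y=|S_t\setminus S|$ satisfies
\[
\E Y\ge\frac{|S|}{12\kappa}\ge\frac{D}{12\kappa^2}.
\]
For a fresh cluster $X$, let $Y_X$ be the value of $Y$ when $X$ is ignored. Then
$0\le Y-Y_X\le D$ and $\sum_X(Y-Y_X)\le Y$. The Efron--Stein inequality gives
\[
\operatorname{Var}Y\le\sum_X\E(Y-Y_X)^2\le D\,\E Y\le12\kappa^2(\E Y)^2 .
\]
By the Paley--Zygmund inequality, $Y\ge\E Y/2$ with probability at least $1/(52\kappa^2)$.

So, whatever the past, with probability at least $1/(52\kappa^2)$ a step is either not regular
or multiplies $|S|$ by at least $1+1/(24\kappa)$. For large $c_0$, w.h.p.\ this happens in more
than $48\kappa\ln n$ of the $\tau$ steps. If $\mathcal E$ holds and $|S_\tau|<\frac34|K|$, then
all steps were regular, and so $|S_\tau|>n$, which is impossible. Hence w.h.p.\
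$|S_\tau|\ge\frac34|K|$.

Now fix $C'\in K$ and apply the same argument with reversed slots. W.h.p., at least
$\frac34|K|$ clusters of $K$ reach $C'$ using only slots greater than $M-\tau$. At least
$|K|/2$ of them lie in $S_\tau$. By a Chernoff bound, w.h.p.\ fewer than $|K|/2$ clusters of
$K$ have a slot outside $\{\tau+1,\dots,M-\tau\}$. So some cluster of the intersection has a
slot in this range, and $C$ reaches $C'$ through it. A union bound over all pairs completes
the proof.
\end{proof}

\begin{theorem}[Safety and Liveness]\label{thm:correct}
On every $\gamma$-expander, Algorithm~\ref{alg:main} elects exactly one leader w.h.p. Moreover,
w.h.p.\ more than $0.99n$ nodes learn the leader's rank.
\end{theorem}

\begin{proof}
In the OR of the vectors of the core's nodes, each bit is $1$ with probability at least
$1-e^{-0.99}>0.6$. In the OR of all other vectors, each bit is $1$ with probability at most
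$0.01$. W.h.p., the first OR has at least $b/3$ ones and the second has fewer. Then every core
cluster is a candidate, by Lemma~\ref{lem:intersection}. Also, every candidate is reached by
some core cluster.

W.h.p.\ the ranks are distinct. The reverse sweep carries the highest rank to a core cluster.
The next sweep carries it to all core clusters, and the last sweep carries it to all
candidates. Exactly one candidate therefore ends with its own rank.
\end{proof}

\begin{theorem}[Complexity Bounds]\label{thm:complexity}
On every $\gamma$-expander, with $\gamma$ constant, Algorithm~\ref{alg:main} runs at
capacity~$1$ with $O(\log n)$-bit messages. In every execution it has:
\begin{enumerate}
\item \textbf{Awake Complexity:} $O(\log^* n)$ rounds.
\item \textbf{Per-Node Message Complexity:} $O(\log^* n)$ messages.
\item \textbf{Time Complexity:} $(\log n)^{1+o(1)}$ rounds.
\end{enumerate}
\end{theorem}

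\begin{proof}
The capacity was checked in Section~\ref{sec:overlay}. A message holds $O(1)$ depths, slots,
counters, ranks or $b$-bit vectors. Phase~1 lasts $O(1)$ rounds. Each node lies on the paths of
$O(1)$ overlay edges. Each such edge keeps it awake for $O(1)$ rounds in each iteration of
Phase~2 and in each later phase. By~\eqref{eq:J}, this proves the first two bounds. The running
time is $O((JT^*+M)R)=(\log n)^{1+o(1)}$.
\end{proof}

\section{The Trade-off in Complete Graphs}\label{sec:tradeoff}

A larger capacity lets us start with larger clusters and skip the first iterations of Phase~2.

\begin{theorem}[Trade-off]\label{thm:tradeoff}
Let $1\le\ell<n$. In the complete graph with capacity $\ell$, the optimal awake complexity of
implicit leader election w.h.p.\ is $\Theta(1+\log^* n-\log^*\ell)$. The upper bound is
attained with $O(\log n)$-bit messages in $(\log n)^{1+o(1)}$ rounds.
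\end{theorem}

\begin{proof}
\textbf{Upper bound.}
Let $h=\min\{\ell,\lfloor\log\log n\rfloor\}$. Let $A$ be a large constant, and let $h_0$ be a
constant much larger than $A$. If $h<h_0$, then $\ell=O(1)$ and we use
Algorithm~\ref{alg:main}.

Otherwise, we build $H$ as before, with the nodes simulating capacity~$1$, and independently
we form stars. Each node becomes a \emph{hub} with probability $A/h$ and invites $h$ distinct
random neighbors. Each non-hub that receives between $1$ and $h$ invitations answers one of
them and joins that hub. The stars are the initial live clusters, and all other nodes retire.
This takes two rounds.

The number of invitations sent to a node is $\operatorname{Bin}(n-1,A/(n-1))$. So the node
retires with probability at most $e^{-A}+A/h$. By (BD) and the choice of $A$ and $h_0$, w.h.p.\
there are at most $2An/h$ stars, and at most $m/4000$ token edges touch retired nodes.

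Add the star edges to $H$, and set $\Delta=k+2B+h$. A token edge is now good if it lies on no
cycle of length at most $g$ in the enlarged graph. Lemma~\ref{lem:overlay} remains true, and
only its estimate for cycles changes. A token from $x$ forms a loop with probability at most
$\rho+1/n$. It ends at any given $y\ne x$ with probability at most $1/(n-1)$, by symmetry. In
the graph formed by the stars and the other walks, the expected number of nodes within
distance $g$ of $x$ is at most $(2k+h+1)^g=n^{o(1)}$. So the token lies on a short cycle with
probability at most $\rho+o(1)$.

Run Phases 2--4 with $T_1=\max\{10^4,\lfloor(h/2A)^{1/4}\rfloor\}$. The number of stars is at
most $m/T_1^4$, and no good edge lies inside a star. At least $m/1000-2m/4000\ge n$ usable edges
still leave every balanced set after Phase~3. So $(\ast)$ holds, and the rest of the analysis
is unchanged.

Star edges serve only as tree edges; offers and the transmissions between clusters use token
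edges. We give the star edges one extra round in every overlay round. A node talks to all its
children over star edges at once, which capacity $\ell$ allows. Each iteration therefore still
costs $O(1)$ awake rounds. Since $\log^*T_1\ge\log^*\ell-O(1)$, the bound follows
from~\eqref{eq:J}.

\medskip\noindent\textbf{Lower bound.}
With $a$ awake rounds, a node sends at most $a\ell$ messages. We have $a\ge1$, since otherwise
the nodes decide independently and succeed with probability at most $1/2$.
Theorem~\ref{thm:lower} below gives $a\ge\log^* n-\log^*(a\ell)-O(1)$. Also,
$\log^*(a\ell)\le\log^*\ell+a+O(1)$. Hence $2a\ge\log^* n-\log^*\ell-O(1)$.
\end{proof}

\section{The Lower Bounds}\label{sec:lower}

The notation of this section is independent of the previous two. We use the $6$-regular graphs
of Lubotzky, Phillips and Sarnak~\cite{LPS}. They form an infinite family of connected Cayley
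graphs, with girth at least $\frac23\log_5n$ and second adjacency eigenvalue at most $2\sqrt5$.
In particular, they are $\frac18$-expanders.

\begin{theorem}[Lower Bound]\label{thm:lower}
Consider an algorithm with unlimited capacity, message size and running time. Suppose that, for
every port numbering of $G$, with probability at least $1-1/n$ it elects exactly one leader and
no node is awake in more than $a$ rounds.
\begin{enumerate}
\item If $G$ is one of the $6$-regular graphs above, then $a\ge\log^* n-O(1)$.
\item If $G$ is complete, and in the same event no node sends more than $\mu\ge1$ messages, then
$a\ge\log^* n-\log^*\mu-O(1)$.
\end{enumerate}
\end{theorem}

We show that, for smaller $a$, the output of every node is determined by at most $n^{0.01}$
nodes around it. We then show that an algorithm with this property elects two leaders too
often.

\subsection{A common setting for both cases}

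We run the algorithm on a sparse network $Q$. The \emph{data} of a node of $Q$ consists of its
random string and a uniformly random numbering of its edges. In case~1, let $Q=G$ and $L=3$.

In case~2 we may assume $\mu\le\log n$, since otherwise the claim is empty. Let $L=\mu+1$. For
every node $v$ and every label $i\in\{1,\dots,L\}$, the multigraph $Q$ has an edge with label
$i$ from $v$ to an independent uniformly random node. Edges carry messages in both directions.
A node sees the labels and directions of its edges, and sees which of them are loops or lead to
the same neighbor.

On $Q$, the nodes simulate the complete graph with uniformly random ports, assigning the ports
lazily. When $v$ first sends over an unassigned port, it assigns that port to the head of its
next outgoing edge. It skips heads that are $v$ itself or already have a port at $v$. When $v$
first hears from a node without a port, it gives that node a uniformly random unassigned port.
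The simulation is exact unless some node runs out of outgoing edges.

A node that sends at most $\mu$ messages runs out only if it skips two edges. An edge is
skipped only if it is a loop, repeats an earlier head, or leads to a node with an edge to $v$.
If $v$ has $x$ edges coming from other nodes, then two of its edges are of this kind with
probability at most $L^2(x+L)^2/n^2$. Since $\E(x+L)^2=O(L^2)$, a union bound shows that the
simulation adds $O(L^4/n)$ to the failure probability.

In both cases, let a node halt after $a$ awake rounds, or when it cannot continue. We obtain an
algorithm on $Q$ that always respects the bound $a$, and that elects exactly one leader with
probability at least $1-n^{-1/2}$.

\subsection{How far information travels}

A \emph{wake-up} is a pair $(v,t)$ such that $v$ is awake in round $t$. A \emph{chain} is a
sequence of one or more wake-ups, with strictly increasing rounds, in which consecutive nodes
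are equal or adjacent. Let $U$ be a set of nodes. Its \emph{border} consists of its nodes that
have a neighbor outside $U$. A wake-up of a node of $U$ is \emph{$U$-exposed} if it ends a
chain that starts at the border. Once a wake-up of a node is exposed, so are all its later
ones.

\begin{lemma}[Locality]\label{lem:local}
The edges incident with $U$ and the data of the nodes of $U$ determine, for every $v\in U$, the
unexposed wake-ups of $v$, the state of $v$ after each of them, and the round of the first
exposed wake-up of $v$, if there is one.
\end{lemma}

\begin{proof}
We use induction on the round $t$. Suppose that $v$ has no exposed wake-up before $t$. Its
state is then determined, and so is whether it wakes up in round $t$. Such a wake-up is exposed
if and only if $v$ is on the border or a neighbor of $v$ had an exposed wake-up before $t$.
This is determined as well. If the wake-up is not exposed, then all neighbors of $v$ lie in $U$
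and have determined states. These states determine what $v$ receives.
\end{proof}

We first study the algorithm on an infinite rooted tree $\mathcal T$, whose nodes have
independent data. In case~1, $\mathcal T$ is the $6$-regular tree. In case~2, it is the
following random tree. Every node has exactly one outgoing edge with each label, counting the
edge to its parent if that edge is outgoing. For each label, it also has an independent
$\operatorname{Poisson}(1)$ number of incoming edges from children.

The \emph{type} of an edge on a path from the root is its label and direction. In case~1 there
is a single type. Fix a path with given types, and complete it to a tree by the rules above.
The \emph{bundle} of an inner node of the path consists of the node and the subtrees that hang
from it, with their data. The bundles are independent. The distribution of a bundle depends
only on the types of its two path edges.

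A \emph{segment} $I$ is a set of consecutive inner nodes of the path, and $U(I)$ is the union of
their bundles. The border of $U(I)$ consists of the ends of $I$. A node of $I$ is
\emph{$j$-sheltered in $I$} if none of its first $j$ wake-ups is $U(I)$-exposed.

Chang et al.~\cite{CDHHLP} show that a segment of length $2^{O(j)}$ has a $j$-sheltered node
with probability at least $1/2$. We follow their induction, but we need a failure probability
that is exponentially small in the length, with an arbitrarily large rate. Let
\[
\lambda=10^4\ln(13L),\qquad m_0=1,\qquad m_{j+1}=m_j\lceil e^{4\lambda m_j}\rceil .
\]

\begin{lemma}[Sheltered Nodes]\label{lem:shelter}
For every choice of types, a segment with $m_j$ nodes has no $j$-sheltered node with
probability at most $e^{-\lambda m_j/2}$.
\end{lemma}

\begin{proof}
Let $\lambda_j=\lambda-\sum_{i<j}2/m_i\ge\lambda-4$. We prove the stronger bound
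$e^{-\lambda_jm_j}$ by induction. Every node is $0$-sheltered, so the bound holds for $j=0$.

Split a segment $I^*$ with $m_{j+1}$ nodes into $M=\lceil e^{4\lambda m_j}\rceil$ blocks of
$m_j$ nodes. Call a block $I$ \emph{safe} if some node is $j$-sheltered in $I$. For a safe
block, let $v_I$ be the first such node. Let $\theta_I$ be the round of the $(j+1)$st wake-up
of $v_I$, or $\infty$ if there is none. By Lemma~\ref{lem:local}, the bundles of $I$ determine
whether $I$ is safe, and they determine $v_I$ and $\theta_I$. So different blocks are
independent.

Suppose that three safe blocks $I',I,I''$ appear in this order, and that
$\theta_I\le\min\{\theta_{I'},\theta_{I''}\}$. We claim that $v_I$ is $(j+1)$-sheltered in
$I^*$. Otherwise, some chain leads from an end of $I^*$ to a wake-up $(v_I,t)$ with
$t\le\theta_I$. Say it starts on the side of $I'$. The network is a tree, so the chain visits
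the end of $I'$ that is farther from $I$. At that moment or later it visits $v_{I'}$, in a
round $t'<t\le\theta_{I'}$. Then $(v_{I'},t')$ is $U(I')$-exposed and is among the first $j$
wake-ups of $v_{I'}$. This is a contradiction.

Break ties among the $\theta_I$ by independent uniform random reals. By the claim, if $I^*$ has
no $(j+1)$-sheltered node, then the values of the safe blocks are \emph{unimodal}: they first
increase and then decrease. Condition on the set of safe blocks, and let $y$ be its size. Group
these blocks by their sequences of edge types. There are at most
$q=(2L)^{m_j+1}\le e^{2\lambda m_j}$ groups, of sizes $y_1,\dots,y_q$. The values in one group
are independent and identically distributed, and at most $2^{y_i}$ of their $y_i!$ orders are
unimodal. A subsequence of a unimodal sequence is unimodal. So the whole sequence is unimodal
with probability at most
\[
\prod_{i=1}^q\frac{2^{y_i}}{y_i!}\le\frac{(2q)^y}{y!}.
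\]
Let $\varepsilon=e^{-\lambda_jm_j}$, and note that $2q/\varepsilon\le M$. We sum over the $2^M$
possible sets of safe blocks. The probability that $I^*$ has no $(j+1)$-sheltered node is at
most
\[
2^M\max_y\ \varepsilon^{M-y}\frac{(2q)^y}{y!}
\le(2\varepsilon)^M\max_y\frac{M^y}{y!}
\le(2e\varepsilon)^M\le e^{-\lambda_{j+1}m_{j+1}}.\qedhere
\]
\end{proof}

Let $r=\lceil10\ln n/\lambda\rceil$ and $z=n^{0.01}$. Since $L\le\log n+1$, we have
$r\to\infty$ and $(13L)^r\le n^{0.001+o(1)}$. Write $B(v,i)$ for the ball of radius $i$ around
$v$ in $Q$.

\begin{lemma}[Short Chains]\label{lem:chains}
If $m_a\le r/2$, then the following event $\mathcal G$ has probability $1-o(1)$. Every ball of
radius $5r$ in $Q$ has at most $z$ nodes, and every chain starts at distance less than $4r$
from the node where it ends.
\end{lemma}

\begin{proof}
\textbf{The tree.}
Suppose that a chain in $\mathcal T$ leads from depth $r$ to the root. It traverses the path
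between its ends, so no segment of that path has an $a$-sheltered node. The path contains
$\lfloor(r-1)/m_a\rfloor$ disjoint segments with $m_a$ nodes, and they cover at least $r/2$
nodes. By Lemma~\ref{lem:shelter}, for a fixed path this has probability at most
$e^{-\lambda r/4}$.

In case~1 there are at most $(2L)^r$ paths. In case~2 there are at most $(2L)^r$ type
sequences. For each of them, the expected number of paths with the property is at most its
probability for a fixed path. This follows by applying, at each incoming edge of the path, the
identity $\E[Xf(X-1)]=\E f(X)$ for $X\sim\operatorname{Poisson}(1)$. In both cases, a chain from
depth $r$ reaches the root with probability at most
\begin{equation}\label{eq:tree}
(2L)^re^{-\lambda r/4}\le e^{-\lambda r/5}\le n^{-2}.
\end{equation}

\noindent\textbf{The finite network.}
We use three facts about $Q$.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, every ball of radius $5r$ has at most $z$ nodes.
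\item[(ii)] With probability $1-o(1)$, no ball of radius $5r$ contains two cycles.
\item[(iii)] For every rooted tree with at most $z$ nodes, the probability that $B(v,r+1)$ is
this tree is at most twice the corresponding probability at the root of $\mathcal T$.
\end{enumerate}
In case~1, these follow from the degree and the girth. Consider case~2.

For (i), explore a ball layer by layer. A layer of $y$ nodes has at most $Ly$ outgoing edges.
While fewer than $n/2$ nodes are explored, the number of new incoming edges is dominated by
$\operatorname{Bin}(Ln,2y/n)$. It exceeds $12L\max\{y,\log n\}$ with probability at most
$n^{-12}$. So with probability $1-o(1)$, all the balls have at most $2(13L)^{5r}\log n\le z$
nodes.

For (ii), a ball with two cycles contains a connected subgraph with minimum degree at least
$2$, with $j\le20r+2$ edges and $j-1$ nodes. There are $O(j^2)$ shapes of such subgraphs. Each
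has at most $n^{j-1}(2L/n)^j$ copies in expectation, and the total is $o(1)$.

For (iii), reveal the edges of one node at a time. Its outgoing edges lead to new nodes with
probability at most $1$. For each label, exactly $j\le z$ edges arrive from new nodes with
probability at most $\binom{n'}jp^j(1-p)^{n'-j}$, where $n-z\le n'\le n$ and
$1/n\le p\le1/(n-z)$. This is at most $(1+O(z^2/n))\,e^{-1}/j!$. There are at most $Lz$ such
factors, and $Lz^3/n=o(1)$.

Call a node $u$ \emph{acyclic} if $B(u,r+1)$ is a tree with at most $z$ nodes. All degrees are
at least $2$, so the border of $B(u,r)$ is then the set of nodes at distance $r$. By
Lemma~\ref{lem:local}, the ball $B(u,r+1)$ and its data determine whether a chain from distance
$r$ reaches $u$. By~\eqref{eq:tree} and (iii), with probability at least $1-2/n$ this happens at
no acyclic node.

Assume this event, and those of (i) and (ii). Suppose that a chain ends at $v$ and starts at
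distance at least $4r$ from $v$. It passes through a node $u$ at distance $3r$ from $v$. Each of
$u$ and $v$ is reached by a chain from distance $r$, so neither is acyclic. But $B(u,r+1)$ and
$B(v,r+1)$ are disjoint subsets of $B(v,5r)$. This contradicts (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that $m_a\le r/2$. A \emph{certificate} for a node $v$ specifies the set $U=B(v,4r)$,
all edges incident with $U$, and the data of the nodes of $U$, subject to three conditions:
$|B(v,4r+1)|\le z$, no wake-up of $v$ is $U$-exposed, and $v$ ends as a leader. By
Lemma~\ref{lem:local}, these conditions depend only on what is specified. Let $Z$ be the number
of nodes that have a certificate. All of them are leaders. By Lemma~\ref{lem:chains}, with
probability $1-o(1)$ the event $\mathcal G$ holds and $Z=1$. In particular, $\E Z\ge1/2$.

We claim that every certificate $\beta$, for any node $v$, satisfies
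\begin{equation}\label{eq:plant}
\Pr[\,2\le Z\le z^4\mid\beta\,]\ge1/2 .
\end{equation}
Let $U$ and $U^+$ be the balls of radii $4r$ and $4r+1$ that $\beta$ specifies. To sample from
the conditional distribution, take an unconditioned sample $Q'$ and modify it. First overwrite
the data and the edges that $\beta$ specifies. In case~2, also redirect every other edge that
points into $U$ to a uniformly random node outside $U$. Nodes outside $U$ whose edges have
changed renumber them at random.

With probability $1-o(1)$, the sample $Q'$ satisfies $\mathcal G$ and has exactly one node $v'$
with a certificate. Assume this. Let $F$ consist of $U^+$ and the new heads of the redirected
edges. At most $Lz^2$ edges are redirected, so $|F|\le2Lz^2$. Every node whose data or edges
have changed is within distance $1$ of $F$ in $Q'$. So only nodes within distance $4r+1$ of $F$
can gain or lose a certificate. There are at most $2Lz^3$ such nodes, and hence $Z\le z^4$ after
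the modification.

The ball of radius $4r+1$ around $v'$ in $Q'$ has at most $z$ nodes. The distribution of $Q'$ is
invariant under a transitive group of permutations of the nodes. So the probability that our
assumption holds and this ball contains a given node is at most $z/n$. The ball therefore meets
$U^+$ with probability at most $z^2/n$. It contains a new head with probability $O(Lz^3/n)$. If
it avoids $F$, then $v'\ne v$ and $v'$ keeps its certificate, so $Z\ge2$. This
proves~\eqref{eq:plant}.

Average~\eqref{eq:plant} over the certificates of each node, and sum over the nodes. We get
\[
z^4\Pr[Z\ge2]\ \ge\ \E\bigl[Z\cdot\mathbf 1\{2\le Z\le z^4\}\bigr]\ \ge\ \tfrac12\E Z\ \ge\ \tfrac14 .
\]
So there are at least two leaders with probability at least $n^{-0.04}/4>n^{-1/2}$, a
contradiction.

Hence $m_a>r/2$. Let $x_j=5\lambda m_j$. Then $x_a>25\ln n$, $x_0=5\lambda$, and
$x_{j+1}=x_j\lceil e^{0.8x_j}\rceil\le e^{x_j}$. It follows that
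$a\ge\log^* n-\log^*(5\lambda)-O(1)$. In case~1 we have $\lambda=O(1)$, and in case~2 we have
$\lambda=O(1+\log\mu)$.\qed

\section{Related Work}\label{sec:related}

Kutten et al.~\cite{KPPRT} showed that implicit leader election in complete graphs needs only
$O(\sqrt n\log^{1.5}n)$ messages and $O(1)$ rounds, although some nodes send about $\sqrt n$
messages. Gilbert, Robinson and Sourav~\cite{GRS} and Kowalski and Mosteiro~\cite{KM} bound the
total number of messages in well-connected graphs. Emek et al.~\cite{EKRT}, our starting point,
keep the total of~\cite{KPPRT} while trading time against per-node messages. Their questions
about regular graphs and lower bounds concern running time. We answer the corresponding
questions for awake rounds, on expanders and complete graphs. Our capacity bound resembles that
of the node-capacitated clique~\cite{NCC}, except that our nodes cannot address one another by
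name.

The sleeping model is due to Chatterjee, Gmyr and Pandurangan~\cite{CGP}. Barenboim and
Maimon~\cite{BM} elect a leader deterministically in $O(\log n)$ awake rounds. Augustine, Moses
and Pandurangan~\cite{AMP} prove a tight $\Theta(\log n)$ bound for minimum spanning trees.
Depth-labeled cluster trees, and merging them in $O(1)$ awake rounds, come from these papers and
from Chang et al.~\cite{CDHHLP}. In those algorithms, $O(1)$ awake rounds reduce the number of
clusters by a constant factor. Sublogarithmic bounds are known for local problems such as
maximal independent set~\cite{DMP}, and further energy lower bounds appear in~\cite{DPR}. We are
not aware of an earlier sublogarithmic bound for leader election on bounded-degree expanders.

The closest lower bound is the $\Omega(\log n)$ bound for broadcast on a path~\cite{CDHHLP},
which was adapted to rings in~\cite{AMP}. The idea of comparing the next wake-up times of
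sheltered nodes is theirs. What we add is the tail bound of Lemma~\ref{lem:shelter}, which is
strong enough for a union bound over exponentially many paths. A $\Theta(\log^* n)$ energy bound
also arises in single-hop radio networks without collision detection~\cite{CKPWZ}. There, one
transmission reaches all listeners, and the difficulty is that $n$ is unknown.

Several ingredients of the algorithm have precedents. Ghaffari, Kuhn and Su~\cite{GKS} build
overlays from random walks that run until they mix. Taking powers to make a sparse random
subgraph tree-like is familiar from percolation on nonamenable groups~\cite{PS}. Haeupler and
Malkhi~\cite{HM} square cluster sizes in gossip with direct addressing. Paths with increasing
random labels have been studied on trees~\cite{RZ} and in random temporal graphs~\cite{CRRZ}.
Lemma~\ref{lem:core} uses the standard method of extracting an expander by removing sparse cuts.

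\section{Discussion}\label{sec:discussion}

\textbf{Distance and energy.}
On a path, carrying information over $h$ hops costs $\Theta(\log h)$ awake rounds. This might
suggest a cost of $\log\log n$ on graphs of logarithmic diameter. Expanders do better because the
algorithm need not prepare any particular path. It suffices that one of many paths happens to be
scheduled in the right order.

\medskip\noindent\textbf{Limitations.}
The results are asymptotic, and our constants are far too large for practical use. The
expander lower bound is for one family of graphs; we do not claim it for every expander. The
upper bound does not cover graphs with very uneven degrees.

\medskip\noindent\textbf{Open questions.}
\begin{itemize}
\item \textit{Sublinear Communication:} How much energy per node is needed if the total number
of messages must stay near $\sqrt n$, as in~\cite{EKRT}?
\item \textit{Explicit Leader Election:} Our algorithm informs $99\%$ of the nodes. What is the
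awake complexity of informing all nodes of a bounded-degree expander?
\item \textit{Weaker Expansion:} How does the awake complexity grow as the spectral gap tends to
zero?
\item \textit{Deterministic Algorithms:} With unique identifiers, can a leader be elected
deterministically in $o(\log n)$ awake rounds on every bounded-degree expander?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{NCC} J.~Augustine, M.~Ghaffari, R.~Gmyr, K.~Hinnenthal, F.~Kuhn, J.~Li, and
C.~Scheideler. Distributed computation in node-capacitated networks. In \emph{SPAA}, 2019.
\bibitem{AMP} J.~Augustine, W.~K. Moses~Jr., and G.~Pandurangan. Awake complexity of distributed
minimum spanning tree. arXiv:2204.08385.
\bibitem{BM} L.~Barenboim and T.~Maimon. Deterministic logarithmic completeness in the
distributed sleeping model. In \emph{DISC}, 2021.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford
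University Press, 2013.
\bibitem{CRRZ} A.~Casteigts, M.~Raskin, M.~Renken, and V.~Zamaraev. Sharp thresholds in random
simple temporal graphs. In \emph{FOCS}, 2021.
\bibitem{CDHHLP} Y.-J. Chang, V.~Dani, T.~P. Hayes, Q.~He, W.~Li, and S.~Pettie. The energy
complexity of broadcast. In \emph{PODC}, 2018.
\bibitem{CKPWZ} Y.-J. Chang, T.~Kopelowitz, S.~Pettie, R.~Wang, and W.~Zhan. Exponential
separations in the energy complexity of leader election. In \emph{STOC}, 2017.
\bibitem{CGP} S.~Chatterjee, R.~Gmyr, and G.~Pandurangan. Sleeping is efficient: MIS in
$O(1)$-rounds node-averaged awake complexity. In \emph{PODC}, 2020.
\bibitem{DMP} F.~Dufoulon, W.~K. Moses~Jr., and G.~Pandurangan. Distributed MIS in
$O(\log\log n)$ awake complexity. In \emph{PODC}, 2023.
\bibitem{DPR} F.~Dufoulon, G.~Pandurangan, and P.~Robinson. Tight energy lower bounds for
distributed graph algorithms. arXiv:2608.18992.
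\bibitem{EKRT} Y.~Emek, S.~Kutten, I.~Rafael, and G.~Taubenfeld. Randomized tree-intersection
leader election. arXiv preprint, August 2026.
\bibitem{GKS} M.~Ghaffari, F.~Kuhn, and H.-H. Su. Distributed MST and routing in almost mixing
time. In \emph{PODC}, 2017.
\bibitem{GRS} S.~Gilbert, P.~Robinson, and S.~Sourav. Leader election in well-connected graphs.
In \emph{PODC}, 2018.
\bibitem{HM} B.~Haeupler and D.~Malkhi. Optimal gossip with direct addressing. In \emph{PODC},
2014.
\bibitem{KM} D.~R. Kowalski and M.~A. Mosteiro. Time and communication complexity of leader
election in anonymous networks. In \emph{ICDCS}, 2021.
\bibitem{KPPRT} S.~Kutten, G.~Pandurangan, D.~Peleg, P.~Robinson, and A.~Trehan. Sublinear
bounds for randomized leader election. \emph{Theoretical Computer Science}, 561, 2015.
\bibitem{LPS} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica},
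8, 1988.
\bibitem{PS} I.~Pak and T.~Smirnova-Nagnibeda. On non-uniqueness of percolation on nonamenable
Cayley graphs. \emph{C.~R. Acad. Sci. Paris, S\'erie I}, 330, 2000.
\bibitem{RZ} M.~I. Roberts and L.~Z. Zhao. Increasing paths in regular trees. \emph{Electronic
Communications in Probability}, 18, 2013.
\end{thebibliography}

\end{document}
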